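# THE POSSIBLE MULTIPLIERS OF A MERELY DIFFERENTIABLE STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider a state constraint $g(t,x(t))\le 0$, where $g$ is differentiable but not necessarily $C^1$ and $\nabla_xg$ is continuous and nonzero along the optimal arc. For the dynamics $x'=u$ and running costs that are convex and $C^1$ in $u$, we determine all multipliers that can occur. The distributional derivative of a bounded function occurs if and only if it is supported in the active set and, for every $\varepsilon>0$, is on some dense open set of times a measure whose direction is within angle $\varepsilon$ of the gradient. For the quadratic cost and a differentiable obstacle of graph type in the plane, with constant normal along the arc, the tangential part of a measure multiplier at interior times can be equivalent to any nonatomic measure, and to no other.

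*2020 Mathematics Subject Classification:* 49K15, 49J52, 26B05.
*Key words and phrases:* maximum principle, state constraints, differentiable data, Baire category, friction cone.

## 1. Introduction

In [5], Kim studies the Mayer problem with free end points

$$
\text{(P)}\qquad
\begin{array}{ll}
\text{minimize} & \psi(x(1))\\
\text{subject to} & x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\\
& g(t,x(t))\le 0\quad \forall t\in[0,1],
\end{array}
$$

for data that are differentiable but need not be $C^1$. The gradient $a(t)=\nabla_xg(t,\bar x(t))$ along the optimal arc is assumed continuous and nonzero. The aim there is a maximum principle whose multiplier has the classical form $a\mu$, with $\mu$ a positive measure.

The other results known to us are of two kinds. Vinter and Pappas [11] and Clarke [3] (see also [10, Chapter 9]) replace $a(t)$ by a set of limits of generalized gradients, and Sussmann [9] replaces it by a set-valued linearization. The set used in [3] and [11] can be large at every time even for a differentiable constraint, as $g=x_2+x_1^2\sin(1/x_1)$ shows along $\bar x=0$. Rules that keep the ordinary gradient, such as those of Mordukhovich and Nghia [7] and Bachir and Blot [1] for infinitely many inequalities, assume that differentiability is uniform in the index $t$. The proof of [5, Proposition 2.1] also uses this uniformity, although it is not among the hypotheses.

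We ask what differentiability alone says about the multiplier. We measure the lack of uniformity by a function $\omega(t)$, which is upper semicontinuous and vanishes on a dense set. When $\omega$ is finite, (P) has a maximum principle with multiplier $\nu\mu$, where $|\nu-a|\le\omega$ (Theorem 3.1). Thus the constraint may act like a surface with friction angle $\arcsin(\omega/|a|)$.

Our main result is the converse. We prove it for variational problems, where the multiplier is uniquely determined.

- For every finite $\omega$ as above, a single differentiable, locally Lipschitz constraint produces *all* the multipliers allowed by these friction cones as the cost varies (Theorem 3.2).
- This gives a necessary and sufficient condition for a distribution to be the multiplier of a differentiable constraint with a given active set and gradient (Corollary 3.3). On a closed nowhere dense active set the multiplier can point in any direction, and it need not be a measure. In particular the theorem of [5] has no nondegenerate version (Corollary 3.4).
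- For the quadratic cost the same classification holds if $g$ is continuous and differentiable in $x$. For the quadratic cost and a planar obstacle of graph type that is differentiable in $(t,x)$, we classify the tangential parts up to equivalence of measures (Theorem 3.5). A $C^{1,1}$ minimizer can then violate the classical rule at almost every time, whereas a $C^2$ minimizer satisfies it at every interior time.

The idea is to put thin obstacles near the zeros of $\omega$, a finite number for each size of displacement. No single time detects them to first order, but every nearby arc has to pass them. This resembles the effect of small obstacles in homogenization [2]. Absorbing a remainder into a differentiable cost is an idea of Gould and Tolle [4], and Proposition 2.5 uses Maz'ya's truncation method [6]. Lemma 2.1 is the classical category argument. Theorem 3.1 follows the usual method of convex approximations [8] and is close in spirit to [9]. The contribution of this paper lies in the converse statements and the resulting classifications.

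## 2. Statement of problem and preliminaries

For (P) we keep the hypotheses of [5] on the cost and the dynamics:

i) $\psi$ is differentiable;

ii) $f$ is measurable in $t$, continuous in $u$, differentiable in $x$, and Lipschitz in $x$ uniformly in $(t,u)$;

iii) $|f(t,x,u)|\le\gamma(t)(1+|x|)$ for $u\in U(t)$, where $\gamma\in L^2$;

iv) $U$ is measurable, with nonempty compact values in a complete separable metric space, and the sets $f(t,x,U(t))$ are convex.

Let $\bar x:[0,1]\to\mathbf R^n$ be a continuous arc with $g(t,\bar x(t))\le0$. Our hypothesis on the constraint is

**(G)** $g$ is continuous, each $g(t,\cdot)$ is differentiable, and $a(t)=\nabla_xg(t,\bar x(t))$ is continuous and nowhere zero.

We call $g$ *jointly differentiable* if it is Fréchet differentiable in $(t,x)$ at every point. Set $S=\{t\in[0,1]\mid g(t,\bar x(t))=0\}$ and

$$
\omega(t)=\lim_{\delta\to0^+}\ \sup_{\substack{s\in[0,1],\ |s-t|<\delta\\ 0<|y|<\delta}}
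\frac{|g(s,\bar x(s)+y)-g(s,\bar x(s))-\langle a(s),y\rangle|}{|y|}\in[0,\infty].
\tag{1}
$$

The triple $(S,a,\omega)$ is the *type* of $g$ along $\bar x$. The function $\omega$ is zero if $g\in C^1$. It is finite if $g$ is Lipschitz in $x$ uniformly in $t$.

LEMMA 2.1. *Under* (G), *$\omega$ is upper semicontinuous and vanishes on a dense subset of $[0,1]$.*

*Proof.* Upper semicontinuity is immediate from (1). Fix $\varepsilon>0$, and let $F_j$ be the set of $s$ for which the quotient in (1) is at most $\varepsilon$ whenever $0<|y|\le1/j$. The sets $F_j$ are closed and cover $[0,1]$. By Baire's theorem the union of their interiors is dense, and $\omega\le\varepsilon$ on that union. Intersect these dense open sets over $\varepsilon=1,\frac12,\frac13,\dots$. □

Accordingly, we call a triple $(S,a,\omega)$ *admissible* if $S\subset[0,1]$ is closed and nonempty, $a:[0,1]\to\mathbf R^n\setminus\{0\}$ is continuous, and $\omega:[0,1]\to[0,\infty)$ is upper semicontinuous and vanishes on a dense set.

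LEMMA 2.2. *Assume* (G), *and let $(x_h-\bar x)/h$ converge uniformly to a continuous function $w$ as $h\to0^+$. Let $T\subset[0,1]$ be compact, with $\langle a,w\rangle+\omega|w|<0$ on $S\cap T$. Then $g(t,x_h(t))\le0$ on $T$ for all small $h>0$.*

*Proof.* Otherwise there are $h_j\to0$ and $t_j\to t\in T$ with $g(t_j,x_{h_j}(t_j))>0$. By continuity $t\in S$. With $y_j=x_{h_j}(t_j)-\bar x(t_j)$ we have

$$
0<g(t_j,\bar x(t_j)+y_j)-g(t_j,\bar x(t_j))\le\langle a(t_j),y_j\rangle+(\omega(t)+o(1))|y_j|.
$$

Dividing by $h_j$ and passing to the limit contradicts the hypothesis at $t$. □

The multiplier of (P) need not be unique. To have an object that can be classified, we consider the variational problem

$$
\text{(V)}\qquad \text{minimize } J(x)=\psi(x(1))+\int_0^1\ell(t,x'(t))\,dt
\quad\text{over Lipschitz } x \text{ with } g(t,x(t))\le0 \text{ on } [0,1].
$$

Here $\psi\in C^1$, and $\ell$ is measurable in $t$, convex and $C^1$ in $u$, and bounded on bounded sets. If $\ell=\frac12|u|^2$ and $\psi=\frac12|x-b|^2$ for some $b\in\mathbf R^n$, we call (V) an *energy problem*.

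Let $\mathcal B$ be the space of bounded measurable functions $r:\mathbf R\to\mathbf R^n$ that vanish on $(-\infty,0)$ and have a constant value $r_+$ on $(1,\infty)$. The *reaction* of a solution $\bar x$ of (V) is the element of $\mathcal B$ given by

$$
r(t)=\nabla_u\ell(t,\bar x'(t))\quad(0\le t\le1),\qquad r_+=-\nabla\psi(\bar x(1)).
$$

Its distributional derivative $r'$ is the *multiplier*. Indeed, in a normal maximum principle for (V) with a vector measure $\zeta$ as multiplier, the costate is $\zeta([0,t])$. The maximum and transversality conditions then say precisely that $\zeta=r'$. The classical rule is the statement that $r'=a\mu$ with $\mu\ge0$ carried by $S$.

For Lipschitz $w$ set

$$
D_r(w)=\int_0^1\langle r,w'\rangle\,dt-\langle r_+,w(1)\rangle,\qquad
E(w)=\int_0^1|w'|^2dt+|w(1)|^2 .
$$

Then $D_r(w)$ is the derivative of $J$ at $\bar x$ in the direction $w$, and $\|w\|_\infty^2\le2E(w)$. Given $r\in\mathcal B$, the energy functional with $\bar x(t)=\int_0^tr$ and $b=\bar x(1)+r_+$ satisfies

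$$
J(\bar x+w)-J(\bar x)=D_r(w)+\tfrac12E(w).
\tag{2}
$$

For $v\ne0$ define the open set

$$
O_v=\mathbf R\setminus\{t\in S\mid\langle a(t),v\rangle+\omega(t)|v|\ge0\},
$$

and put

$$
\mathcal R(S,a,\omega)=\{r\in\mathcal B\mid \langle r,v\rangle'\le0\text{ in }O_v\text{ for every }v\neq0\}.
$$

The *direction* of a vector measure $\zeta$ is $d\zeta/d|\zeta|$. Statements about it are meant $|\zeta|$-almost everywhere.

LEMMA 2.3. *Let $Z=\{t\in S\mid\omega(t)\ge|a(t)|\}$. A function $r\in\mathcal B$ belongs to $\mathcal R(S,a,\omega)$ if and only if, on $\mathbf R\setminus Z$, the distribution $r'$ is a Radon measure carried by $S$ whose direction makes an angle at most $\arcsin(\omega/|a|)$ with $a$.*

*Proof.* For $t\in S$ let $V(t)=\{v\mid t\in O_v\}$. This set is empty if $t\in Z$. Otherwise it is the open circular cone about $-a(t)$ with half-angle $\arccos(\omega/|a|)$. Its negative polar is the closed circular cone about $a(t)$ with half-angle $\arcsin(\omega/|a|)$. This proves sufficiency.

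Conversely, let $r\in\mathcal R(S,a,\omega)$. Using $\pm v$ we find that $r'=0$ outside $S$. Each $t\notin Z$ lies in $O_v$ for $n$ linearly independent vectors $v$. Since a nonpositive distribution is a measure, $r'$ is a Radon measure on $\mathbf R\setminus Z$. Its direction $\theta$ satisfies $\langle\theta,v\rangle\le0$ almost everywhere on $O_v$, simultaneously for all rational $v$. Hence $\theta(t)$ lies in the polar of $V(t)$. □

We now construct a constraint of a given admissible type $(S,a,\omega)$. Extend $a$ continuously to $\mathbf R$ by constants, and extend $\omega$ by zero. Put

$$
\alpha(\rho)=\sup_{|s-t|\le\rho}|a(s)-a(t)|,\qquad \Lambda=\max\omega+\alpha(\infty)+1,\qquad
g_0(t,x)=\int_0^1\langle a(t+\theta|x|),x\rangle\,d\theta .
$$

Then

$$
|g_0(s,x)-\langle a(t),x\rangle|\le\alpha(|s-t|+|x|)\,|x|.
\tag{3}
$$

For $x\ne0$ we have $g_0=\langle\int_t^{t+|x|}a,\ x/|x|\rangle$. Differentiating this formula shows that the gradient of $g_0$ is bounded and tends uniformly to $(0,a(t))$ as $x\to0$. So $g_0\in C^1$.

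Let $N_1<N_2<\cdots$ be positive integers. By induction on $k$, choose points $s_{k,i}\in(0,1)$, $0\le i\le N_k$, and a number $d_k>0$ with the following properties:

- $|s_{k,i}-i/N_k|<1/(2N_k)$, and $\omega<1/k$ on $[s_{k,i}-2d_k,s_{k,i}+2d_k]$;
- the intervals $P_{k,i}=[s_{k,i}-d_k,s_{k,i}+d_k]$ are disjoint from one another and from all $P_{k-1,j}$, and their total length is less than $1/(2N_{k+1})$.

This is possible because the length bound at step $k-1$ leaves a nonempty open set of positions for each $s_{k,i}$. We pick a zero of $\omega$ in that set, and then take $d_k$ small, using upper semicontinuity.

Next let $h_1=\infty$, and let $h_2\le1,\ h_3,\ h_4,\dots$ be positive numbers such that

$$
6h_{k+2}<\delta_k:=h_{k+1}^2/N_k^3\qquad(k\ge1).
\tag{4}
$$

Choose smooth functions $\Theta_k\ge0$ on $[0,\infty)$ with

$$
|\Theta_k'|\le1,\qquad \operatorname{supp}\Theta_k\subset[\delta_k/2,\,3h_k],\qquad \Theta_k(\rho)\ge\rho-\delta_k\ \text{ for }\rho\le h_k .
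$$

Choose also a smooth $\eta\ge0$ on $\mathbf R$ whose zero set is $S$, such that $\eta(t)\le\delta_k$ whenever $\operatorname{dist}(t,S)\le2/N_k$. A series of small bumps with compact supports in $\mathbf R\setminus S$ will do, since each support meets only finitely many of these neighborhoods.

Finally fix a smooth $\beta$ supported in $[-1,1]$ with $0\le\beta\le\beta(0)=1$, and define

$$
\lambda_{k,i}=\max_{|t-i/N_k|\le1/N_k}\omega(t)+\alpha\Big(\frac2{N_k}+h_k\Big)+\frac1{N_k}\ \le\ \Lambda,
$$

$$
\varphi(t,x)=\sum_{k,i}\lambda_{k,i}\,\beta\Big(\frac{t-s_{k,i}}{d_k}\Big)\Theta_k(|x|),\qquad
g(t,x)=g_0(t,x)-\eta(t)+\varphi(t,x).
\tag{5}
$$

For $r\in\mathcal B$ we write

$$
\kappa_N(t)=N\int_{|s-t|\le2/N}|r(s)-r(t)|\,ds .
$$

We have $\kappa_N\le8\|r\|_\infty$, and $\kappa_N\to0$ almost everywhere by Lebesgue's differentiation theorem.

PROPOSITION 2.4. *The function $g$ in* (5) *has the following properties.*

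i) *It satisfies* (G) *along $\bar x=0$ and has type $(S,a,\omega)$. It is $C^1$ in $x$ for each $t$, and Lipschitz in $x$ uniformly in $t$.*

ii) *If $h_k\le d_k^2$ for all $k\ge2$, it is jointly differentiable and locally Lipschitz.*

iii) *Let $r\in\mathcal R(S,a,\omega)$. Let $w$ be Lipschitz, with $g(t,w(t))\le0$ on $[0,1]$ and $\|w\|_\infty\le h_k$. Then*

$$
D_r(w)\ge-\int_0^1\kappa_{N_k}|w'|\,dt-\frac{8\Lambda\|r\|_\infty}{N_k}\,h_{k+1}^2 .
\tag{6}
$$

*Proof.* i) The terms of $\varphi$ have pairwise disjoint supports. They are separated in $t$ if their indices $k$ differ by at most one, and otherwise they are separated in $|x|$ by (4). The sum is locally finite, hence smooth, where $x\ne0$. On the support of the term $(k,i)$,

$$
0\le\varphi\le\lambda_{k,i}|x|,\qquad|\nabla_x\varphi|\le\lambda_{k,i}.
\tag{7}
$$

So $g$ is continuous and uniformly Lipschitz in $x$. Also $g(t,0)=-\eta(t)$, so the active set is $S$.

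If $(s,x)\to(t,0)$ within the union of the supports, then $k\to\infty$ and $i/N_k\to t$. Therefore

$$
\limsup\lambda_{k,i}\le\omega(t).
\tag{8}
$$

If $\omega(t)=0$, then (7) and (8) show that $\varphi$ is jointly differentiable at $(t,0)$ with zero differential, and that $\nabla_x\varphi(t,x)\to0$ as $x\to0$. If $\omega(t)>0$, then $t$ lies in only finitely many $P_{k,i}$, so $\varphi(t,\cdot)$ vanishes near $0$. In both cases $g(t,\cdot)\in C^1$ and $\nabla_xg(t,0)=a(t)$.

By (3), (7) and (8), the limit in (1) is at most the prescribed value $\omega(t)$. For the reverse inequality take $i$ with $|t-i/N_k|\le1/N_k$, and take $|y|=h_k$. Then $\varphi(s_{k,i},y)/|y|\ge\omega(t)(1-\delta_k/h_k)$, which tends to $\omega(t)$.

ii) Only the points $(t,0)$ with $\omega(t)>0$ remain to be checked. For large $k$ we have $|t-s_{k,i}|>2d_k$ for all $i$. On the support of the term $(k,i)$ this gives $|s-t|\ge d_k$, and hence

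$$
\varphi(s,x)\le3\Lambda h_k\le3\Lambda|s-t|^2 .
$$

So the differential of $\varphi$ at $(t,0)$ exists and is zero. For $k\ge2$, the time derivative of the term $(k,i)$ is bounded by $3\Lambda\|\beta'\|_\infty d_k$. Thus the gradient of $g$ is locally bounded.

iii) Write $N=N_k$ and $s_i=s_{k,i}$. Let $\bar r_i$ be the mean of $r$ over $[(i-1)/N,i/N]$, so that $\bar r_0=0$ and $\bar r_{N+1}=r_+$. Put

$$
\xi_i=\bar r_{i+1}-\bar r_i\quad(0\le i\le N),\qquad \tilde r(t)=\sum_{s_i\le t}\xi_i .
$$

For $t\in[0,1]$, the value $\tilde r(t)$ is the mean of $r$ over an interval of length $1/N$ inside $[t-2/N,t+2/N]$. Hence $|r-\tilde r|\le\kappa_N$. Moreover

$$
D_r(w)=\int_0^1\langle r-\tilde r,w'\rangle\,dt-\sum_{i=0}^N\langle\xi_i,w(s_i)\rangle .
\tag{9}
$$

Fix $i$, and put $y=w(s_i)$ and $I=[(i-1)/N,(i+1)/N]$.

*Case 1: $|y|>2\Lambda N\delta_k$.* If $t\in S\cap I$, then $|s_i-t|\le2/N$, so $\eta(s_i)\le\delta_k$. By (3) and (5),

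$$
\begin{aligned}
0\ge g(s_i,y)&\ge\langle a(t),y\rangle-\alpha(2/N+h_k)|y|-\delta_k+\lambda_{k,i}(|y|-\delta_k)\\
&\ge\langle a(t),y\rangle+\omega(t)|y|+|y|/N-2\Lambda\delta_k\\
&>\langle a(t),y\rangle+\omega(t)|y|.
\end{aligned}
$$

Thus $I\subset O_y$. So $\langle r,y\rangle$ is essentially nonincreasing on $I$, and $\langle\xi_i,y\rangle\le0$.

*Case 2: $|y|\le2\Lambda N\delta_k$.* Then $\langle\xi_i,y\rangle\le4\Lambda\|r\|_\infty N\delta_k$.

The sum in (9) has at most $2N$ terms, so it is at most $8\Lambda\|r\|_\infty N^2\delta_k$. This proves (6). □

The next proposition provides obstacles that are jointly differentiable and also strong enough for a quadratic cost.

PROPOSITION 2.5. *There is an absolute constant $C$ with the following property. Let $\sigma$ be a nonatomic probability measure on $[0,1]$ and $M$ a positive integer. Then there are a compact set $K\subset[0,1]$ with $\sigma(K)\ge1-1/M$ and a function $\varphi\ge0$ on $\mathbf R^2$ such that*

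i) *$\varphi$ is jointly differentiable and $C^1$ in $y$, with $|\nabla\varphi|\le C$ and $\varphi(t,0)=\varphi_y(t,0)=0$;*

ii) *every Lipschitz arc $w=(y,z)$ with $z(t)+\varphi(t,y(t))\le0$ on $[0,1]$ satisfies*

$$
\int_K\big(z+\tfrac12|y|\big)^+d\sigma\le CM\,E(w).
$$

*Proof.* We use closed dyadic subintervals of $[0,1]$. Since $\sigma$ has no atoms, for each $k\ge1$ the maximal dyadic intervals $W$ with $\sigma(W)\le4^{-k}$ form a finite partition $\mathcal W_k$.

Cut each $W\in\mathcal W_k$ into $2^kM$ equal intervals, and let $W^\circ$ be one of least measure. Choose a smooth $m_k\ge0$ on $\mathbf R$, supported in the union of the $W^\circ$, such that $|m_k'|\le2^{-k}$ and $\max_{W^\circ}m_k\ge2^{-k}|W^\circ|/4$ for every $W$. Put

$$
m=\sum_km_k,\qquad K=\{t\in[0,1]\mid m(t)=0\}.
$$

Then $m\in C^1$, $|m'|\le1$ and $\sigma(K)\ge1-1/M$.

We claim that every dyadic interval $I\ne[0,1]$, with parent $\hat I$, satisfies

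$$
\max_Im\ge c_0\,\sigma(\hat I)\,|\hat I|,\qquad c_0=\frac1{128M}.
\tag{10}
$$

We may assume that $4^{-k}<\sigma(\hat I)\le4^{1-k}$ for some $k\ge1$. One of the four quarters of $I$ has measure at most $4^{-k}$, so it lies in some $W\in\mathcal W_k$. As $\sigma(\hat I)>4^{-k}$, we have $W\subset I$. Hence $\max_Im\ge4^{-k}|W|/(4M)$ with $|W|\ge|\hat I|/8$, which gives (10).

Fix a smooth $\Psi:\mathbf R\to[0,1]$ with compact support in $\mathbf R\setminus\{0\}$, such that $\Psi(y)=1$ for $\frac34\le|y|\le\frac54$. Define

$$
\varphi(t,y)=m(t)\,\Psi\big(y/m(t)\big)\ \text{ if }m(t)>0,\qquad\varphi(t,y)=0\ \text{ if }m(t)=0 .
$$

Where $m>0$, this function is $C^1$ and its gradient is bounded by an absolute constant. If $m(t)=0$, then $m'(t)=0$, so $0\le\varphi(s,y)\le m(s)=o(|s-t|)$. This proves i).

For ii), extend $w$ affinely to $[1,2]$ with $w(2)=0$. Then $E(w)=\int_0^2|w'|^2$. For $l\in\mathbf Z$ put

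$$
T_l=\{t\in K\mid z(t)+\tfrac12|y(t)|>0,\ \ 2^{l-1}<|y(t)|\le2^l\},
$$

$$
B_l=\{t\in[0,2]\mid2^{l-2}<|w(t)|\le2^{l+1}\}.
$$

Partition $[0,1]$ into the maximal dyadic intervals $I$ with $c_0\sigma(I)|I|\le2^l$. Write $I^*=I$ if $I\ne[0,1]$, and $I^*=[0,2]$ otherwise.

Suppose $t\in I\cap T_l$, and let $h=|y(t)|$. Then $-h/2<z(t)\le0$. We claim that

$$
|w(s)-w(t)|\ge h/4\quad\text{for some }s\in I^* .
$$

If $I=[0,1]$, take $s=2$. Otherwise (10) and maximality give $\max_Im>2^l\ge h$. Since $m(t)=0$, there is $s\in I$ with $m(s)=h$. If $|w(s)-w(t)|<h/4$, then $\varphi(s,y(s))=h$ and $z(s)>-3h/4$, which violates the constraint. The claim follows.

Follow $w$ from $t$ toward $s$ until its distance from $w(t)$ first equals $h/4$. During this time $3h/4\le|w|\le7h/4$, so we remain in $B_l$. By the Cauchy–Schwarz inequality,

$$
\int_{I^*\cap B_l}|w'|^2\ge\frac{(h/4)^2}{2|I|}\ge\frac{4^l}{128|I|}\ge\frac{c_0}{128}\,2^l\sigma(I).
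$$

Summing over the intervals $I$ that meet $T_l$ gives

$$
2^l\sigma(T_l)\le\frac{128}{c_0}\int_{B_l}|w'|^2 .
$$

Since $z\le0$, the integrand in ii) is at most $2^l$ on $T_l$ and vanishes on the rest of $K$ outside $\bigcup_lT_l$. Each time belongs to at most three of the sets $B_l$. Summing over $l$ proves ii). □

## 3. Main results

We begin with the necessary condition for (P). For a trajectory-control pair $(\bar x,\bar u)$ put $A(t)=\frac{\partial f}{\partial x}(t,\bar x(t),\bar u(t))$. Let $\mathcal A$ be the set of solutions of

$$
w'=Aw+v,\qquad v(t)=f(t,\bar x(t),u(t))-f(t,\bar x(t),\bar u(t)),
\tag{11}
$$

where $w(0)$ is arbitrary and $u$ is a measurable selection of $U$.

THEOREM 3.1. *Let $(\bar x,\bar u)$ be optimal for* (P). *Assume* i)–iv) *and* (G), *and suppose that $\omega$ is finite on $S$. Then there are $c\ge0$, a positive measure $\mu$ on $S$ with $c+\|\mu\|=1$, a Borel function $\nu$ and an absolutely continuous $p$ such that, with $q(t)=p(t)+\int_{[0,t]}\nu\,d\mu$,*

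i) *$-p'=A^*q$ a.e., $\ p(0)=0$, and $q(1)=-c\nabla\psi(\bar x(1))$;*

ii) *$\langle q(t),f(t,\bar x(t),\bar u(t))\rangle=\max_{u\in U(t)}\langle q(t),f(t,\bar x(t),u)\rangle$ a.e.;*

iii) *$|\nu(t)-a(t)|\le\omega(t)$ for $\mu$-almost every $t$.*

*If some $w\in\mathcal A$ satisfies $\langle a,w\rangle+\omega|w|<0$ on $S$, then $c>0$.*

*Proof.* By Filippov's lemma, for continuous $x$ every measurable selection of $f(t,x(t),U(t))$ has the form $f(t,x(t),u(t))$ with $u$ a measurable selection of $U$. Together with the convexity in iv), this shows that $\mathcal A$ is convex. It also shows that, for $w$ as in (11) and $0<h<1$, the solution of

$$
x_h'=(1-h)f(t,x_h,\bar u)+hf(t,x_h,u),\qquad x_h(0)=\bar x(0)+hw(0),
$$

is a trajectory of the control system. By Gronwall's lemma and dominated convergence, $(x_h-\bar x)/h\to w$ uniformly.

The set $\mathcal K=\{(t,\xi)\mid t\in S,\ |\xi-a(t)|\le\omega(t)\}$ is compact. By Lemma 2.2 and optimality, no $w\in\mathcal A$ satisfies both $\langle\nabla\psi(\bar x(1)),w(1)\rangle<0$ and $\langle\xi,w(t)\rangle<0$ on $\mathcal K$. Separation in $\mathbf R\times C(\mathcal K)$ gives $c\ge0$ and a positive measure $\pi$ on $\mathcal K$, with $c+\|\pi\|=1$, such that

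$$
c\langle\nabla\psi(\bar x(1)),w(1)\rangle+\int_{\mathcal K}\langle\xi,w(t)\rangle\,d\pi\ge0\qquad\forall w\in\mathcal A .
\tag{12}
$$

The last assertion of the theorem follows from (12).

Let $\mu$ be the time marginal of $\pi$, and let $\nu(t)$ be the conditional mean of $\xi$ given $t$. Then iii) holds. Define $p$ by the adjoint equation and the terminal condition in i). Integration by parts turns (12) into

$$
\langle p(0),w(0)\rangle+\int_0^1\langle q,v\rangle\,dt\le0 .
$$

Since $w(0)$ and $u$ are arbitrary, we get $p(0)=0$ and, by measurable selection, ii). □

The next theorem shows that the cones generated by the balls in iii) cannot be reduced for any admissible type.

THEOREM 3.2. i) *Let $\bar x$ solve* (V), *where $g$ satisfies* (G) *and has type $(S,a,\omega)$ along $\bar x$. Then the reaction belongs to $\mathcal R(S,a,\omega)$.*

ii) *Let $(S,a,\omega)$ be admissible. There is a jointly differentiable, locally Lipschitz $g$, of class $C^1$ in $x$ and of type $(S,a,\omega)$ along $\bar x=0$, with the following property. For every $r\in\mathcal R(S,a,\omega)$ there are $\ell$ and $\psi$ for which $\bar x=0$ is the unique solution of* (V) *and has reaction $r$.*

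iii) *Let $(S,a,\omega)$ be admissible and $r\in\mathcal R(S,a,\omega)$. Then $r$ is the reaction of the unique solution of an energy problem whose constraint satisfies* (G) *and has type $(S,a,\omega)$. This constraint is $C^1$ and uniformly Lipschitz in $x$, but is not claimed to be jointly differentiable.*

*Proof.* i) Let $v\ne0$, and let $\chi\ge0$ be smooth with compact support in $O_v$. Apply Lemma 2.2 with $x_h=\bar x+hv$ and $T=[0,1]\cap\operatorname{supp}\chi$. It follows that $\bar x+h\chi v$ satisfies the constraint for all small $h>0$. Hence

$$
0\le D_r(\chi v)=\int_{\mathbf R}\langle r,v\rangle\,\chi'\,dt ,
$$

which means that $\langle r,v\rangle'\le0$ in $O_v$.

ii) Take $N_k=2^k$ and choose the $s_{k,i}$ and $d_k$. Then choose the $h_k$ so that (4) holds and $h_k\le d_k^2$ for $k\ge2$. By Proposition 2.4, the function $g$ in (5) has the stated regularity and type. It does not depend on $r$.

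Now let $r\in\mathcal R(S,a,\omega)$. At times $t$ where $\kappa_{N_k}(t)\to0$, put

$$
\vartheta(t,\rho)=\sup_k\ \kappa_{N_k}(t)\min\{1,\rho/h_{k+1}^2\}\qquad(\rho\ge0).
$$

On the remaining null set of times put $\vartheta=0$. Then $\vartheta$ is bounded, measurable in $t$, nondecreasing in $\rho$, and zero at $\rho=0$. It is also continuous in $\rho$, because it is a uniform limit of finite maxima. Therefore

$$
\Phi(t,u)=\int_0^{|u|}\vartheta(t,\rho)\,d\rho
$$

is convex and $C^1$ in $u$, with $\nabla_u\Phi(t,0)=0$. For almost every $t$ and all $k$ and $u$,

$$
\Phi(t,u)\ge\kappa_{N_k}(t)\,(|u|-h_{k+1}^2).
\tag{13}
$$

With $M=32\Lambda\|r\|_\infty+1$, define

$$
\ell(t,u)=\langle r(t),u\rangle+\Phi(t,u)+M|u|^2,\qquad\psi(x)=-\langle r_+,x\rangle+M|x|^2 .
$$

Let $w\ne0$ satisfy the constraint, and choose $k$ with $h_{k+1}<\|w\|_\infty\le h_k$. By (6) and (13),

$$
J(w)=D_r(w)+\int_0^1\Phi(t,w')\,dt+ME(w)\ge\Big(\frac M2-8\|r\|_\infty-8\Lambda\|r\|_\infty\Big)h_{k+1}^2>0=J(0).
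$$

So $0$ is the unique solution, and its reaction is $r$.

iii) This time we choose the parameters in a different order. Start with $h_2=1$. Given $h_{k+1}$, choose $N_k$ larger than its predecessor and so large that

$$
N_k\ge128\Lambda\|r\|_\infty,\qquad\|\kappa_{N_k}\|_{L^2(0,1)}\le h_{k+1}/4 .
$$

Then choose $h_{k+2}$ satisfying (4). Once both sequences are fixed, choose the $s_{k,i}$ and $d_k$ and define $g$ by (5).

Take $\bar x$ and $b$ as in (2), and impose the constraint $g(t,x-\bar x(t))\le0$. It has type $(S,a,\omega)$ along $\bar x$. Suppose that $\bar x+w$ satisfies it and that $h_{k+1}<\|w\|_\infty\le h_k$. By (2), (6) and the inequality $\kappa|w'|\le\kappa^2+\frac14|w'|^2$,

$$
J(\bar x+w)-J(\bar x)\ge\tfrac14E(w)-\tfrac1{16}h_{k+1}^2-\tfrac1{16}h_{k+1}^2>0 .
$$

So $\bar x$ is the unique solution, and its reaction is $r$. □

Eliminating $\omega$ gives the classification in terms of the active set and the gradient alone.

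COROLLARY 3.3. *Let $S\subset[0,1]$ be closed and nonempty, let $a$ be continuous and nowhere zero, and let $r\in\mathcal B$. The following are equivalent.*

a) *$r$ is the reaction of a solution of a problem* (V) *whose constraint satisfies* (G), *with active set $S$ and gradient $a$.*

b) *Statement* a) *holds with a jointly differentiable, locally Lipschitz constraint.*

c) *Statement* a) *holds with an energy problem.*

d) *$r'=0$ outside $S$, and for every $\varepsilon>0$ there is a dense open subset of $\mathbf R$ on which $r'$ is a Radon measure whose direction makes an angle at most $\varepsilon$ with $a$.*

*Proof.* Each of b) and c) implies a).

Assume a), and let $0<\varepsilon<\pi/2$. By Lemma 2.1 the set $\{t\in S\mid\omega(t)\ge|a(t)|\sin\varepsilon\}$ is closed and nowhere dense. By Theorem 3.2 i) and Lemma 2.3, its complement has the property required in d), and $r'=0$ outside $S$.

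Assume d). Let $G_j$ be a dense open set corresponding to $\varepsilon=\arcsin2^{-j}$, $j\ge1$, and put

$$
\omega(t)=|a(t)|\,\inf\big(\{1\}\cup\{2^{-j}\mid t\in G_j\}\big).
$$

This function is upper semicontinuous and vanishes on the dense set $[0,1]\cap\bigcap_jG_j$. The set $Z$ of Lemma 2.3 is $S\setminus\bigcup_jG_j$, and that lemma gives $r\in\mathcal R(S,a,\omega)$. Now b) and c) follow from Theorem 3.2. □

Two extreme cases illustrate d). If $r$ is $C^1$ on $(0,1)$, then d) and continuity give $r'(t)\in\mathbf R_+a(t)$ there, which is the classical rule.

If $S$ is nowhere dense, then d) only requires that $r'=0$ outside $S$. So every vector measure on $S$ is a multiplier, including $-a\mu$. When $S$ is a Cantor set of positive length and $v\neq0$, the function $r=\mathbf 1_Sv$ is a reaction whose derivative is not a measure.

We now return to the setting of [5]. As printed, [5, Theorem 3.2] is satisfied by $c=0$, $p=0$, $\nu=0$ as soon as the constraint is active somewhere. So the question is whether the cost multiplier or the costate can be nonzero.

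COROLLARY 3.4. *Let $S$, $a$ and $r$ satisfy* d), *and suppose that $r'$ is not of the form $a\mu$ with $\mu\ge0$. Then there is a Mayer problem in $\mathbf R^{n+1}$, with an optimal pair, that satisfies all the hypotheses of* [5, Sections 2 and 3] *and has the following property. Every collection of multipliers satisfying conditions* i)–iv) *of* [5, Theorem 3.2] *has $c=0$ and a costate that vanishes almost everywhere.*

*Proof.* Take $g,\ell,\psi$ from the proofs of Corollary 3.3 and Theorem 3.2 ii), and put $\ell(t,u)=|u|^2$ for $t<0$. On the time interval $[-1,1]$, minimize $\psi(x(1))+z(1)$ subject to

$$
(x',z')\in U(t)=\{(u,v)\mid|u|\le1,\ \ell(t,u)\le v\le M_1\},
$$

$$
(1-\chi(t))\,g(t,x)-\chi(t)(z+t+1)\le0 .
$$

Here $M_1>\sup_{t,\,|u|\le1}\ell(t,u)$, and $\chi$ is smooth with values in $[0,1]$, $\chi(-1)=1$, and $\chi=0$ on $[0,1]$.

Every feasible arc has $z(0)\ge z(-1)\ge0$, so its cost is at least $J(x|_{[0,1]})\ge0$. Hence the zero arc is optimal. Its active set is $\{-1\}\cup S$.

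The constraint is jointly differentiable, and its gradient along the zero arc is the continuous function $((1-\chi)a,-\chi)$. Take a smooth $w$ with $\langle a,w\rangle\le-1$. For large $L$, the derivative of $(w,\,1+L(t+1))$ lies in the tangent cone $\{v\ge\langle r(t),u\rangle\}$ to $U(t)$ at $0$. The scalar product of this arc with the gradient is at most $-1$. This is the constraint qualification of [5], and the remaining hypotheses are clear.

Consider multipliers as in [5], with costate $(q,q_0)\in\mathbf R^n\times\mathbf R$. On $(-1,1]$ we have $q_0=-c$ and $dq=a\,d\tilde\mu$, where $\tilde\mu$ is a positive measure on $S$. The maximum condition gives $q=cr$ almost everywhere, and transversality gives $q(1)=cr_+$. Thus $cr'=a\tilde\mu$. This forces $c=0$, and then $q=0$ almost everywhere. □

Finally we require joint differentiability and the quadratic cost together. Let $x=(y,z)\in\mathbf R^2$, and consider a constraint $z+\phi(t,y)\le0$ with $\phi_y=0$ along the solution. The classical rule then says that $\bar y''=0$ on $(0,1)$. Here we do not classify all reactions. We determine the possible null sets of $\bar y''$.

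THEOREM 3.5. *For a nonzero finite positive measure $\sigma$ on $(0,1)$, the following are equivalent.*

a) *$\sigma$ has no atoms.*

b) *There are a jointly differentiable $\phi$ and a solution $\bar x=(\bar y,\bar z)$ of an energy problem with the constraint $z+\phi(t,y)\le0$ such that $\phi_y(t,\bar y(t))\equiv0$, $\bar x''$ is a finite measure on $(0,1)$, and $|\bar y''|$ has the same null sets as $\sigma$.*

*When* a) *holds, $\phi$ can be taken $C^1$ in $y$ and with arbitrarily small Lipschitz constant, the solution can be made unique, and $\bar x''$ can be given a bounded density with respect to $\sigma$.*

*Proof.* Assume b). Let $\xi$ be the jump of $\bar x'$ at a time $t_0\in(0,1)$. For $0<\varepsilon<1$ and small $\tau>0$ put

$$
w(t)=\big(\pm\varepsilon(\tau-|t-t_0|)^+,\ -\varepsilon^2(2\tau-|t-t_0|)^+\big).
$$

For $|t-t_0|\ge\tau$ the arc $\bar x+w$ satisfies the constraint, because $w_1=0$ and $w_2\le0$. For $|t-t_0|\le\tau$, joint differentiability at $(t_0,\bar y(t_0))$ gives

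$$
\phi(t,\bar y(t)+w_1(t))-\phi(t,\bar y(t))=o(\tau),
$$

while $w_2\le-\varepsilon^2\tau$. So $\bar x+w$ is feasible for small $\tau$.

We have $D_r(w)=-\langle\xi,w(t_0)\rangle+o(\tau)$ and $E(w)\le6\varepsilon^2\tau$. Dividing the inequality $D_r(w)+\frac12E(w)\ge0$ by $\tau$ and letting $\tau\to0$ gives

$$
\pm\varepsilon\xi_1\le(2|\xi_2|+3)\varepsilon^2 .
$$

Hence $\xi_1=0$, and $\sigma$ has no atom at $t_0$.

Assume a). Normalize $\sigma$ to be a probability measure, and fix $0<\varepsilon<1$. Let $K_j$ and $\varphi_j$ be given by Proposition 2.5 with $M=j$. Put

$$
\varepsilon_j=2^{-j}\varepsilon,\qquad \varphi=\sum_{j\ge1}\varepsilon_j\varphi_j .
$$

The series of gradients converges uniformly. So $\varphi$ is jointly differentiable and $C^1$ in $y$, with $|\nabla\varphi|\le C\varepsilon$ and $\varphi(t,0)=\varphi_y(t,0)=0$.

Suppose that $w=(y,z)$ satisfies $z+\varphi(t,y)\le0$. Since all terms of the series are nonnegative, Proposition 2.5 applies to $(y,z/\varepsilon_j)$ and gives

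$$
\int_{K_j}\big(z+\tfrac12\varepsilon_jy\big)\,d\sigma\le\frac{Cj}{\varepsilon_j}\,E(w).
\tag{14}
$$

Choose $c_j>0$ with $\sum c_j\le\varepsilon$ and $\sum c_jCj/\varepsilon_j\le\frac14$. Define

$$
\xi=\sum_jc_j\mathbf 1_{K_j}\cdot\big(\tfrac12\varepsilon_j,\,1\big),\qquad r(t)=\int_{(-\infty,t]}\xi\,d\sigma .
$$

The density $\xi$ is bounded. Its first component is positive $\sigma$-almost everywhere, because $\sigma(K_j)\to1$.

Take $\bar x$ and $b$ as in (2). Since $\sigma$ has no atoms, $\bar x\in C^1$. Also $|\bar x'|\le2\varepsilon$. Hence

$$
\phi(t,y)=\varphi(t,y-\bar y(t))-\bar z(t)
$$

is jointly differentiable, has Lipschitz constant $O(\varepsilon)$, and satisfies $\phi_y(t,\bar y(t))=0$. If $\bar x+w$ satisfies the constraint, then by (14)

$$
D_r(w)=-\int\langle\xi,w\rangle\,d\sigma\ge-\tfrac14E(w).
$$

By (2), $J(\bar x+w)-J(\bar x)\ge\frac14E(w)$. So $\bar x$ is the unique solution, and $\bar x''=\xi\sigma$. □

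When $\sigma$ is Lebesgue measure, the minimizer just constructed is $C^{1,1}$ and has $\bar y''>0$ almost everywhere. The classical rule therefore fails on every time interval. By the remark following Corollary 3.3, a $C^2$ minimizer must have $\bar y''=0$ on $(0,1)$.
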